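# Optimal Compress-and-Estimate Coding for a Network of Rotation-Oblivious Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a remote source that is observed by several sensors in white Gaussian noise and estimated at the sink of a network. Each sensor sees its whole block of samples through its own orthogonal transformation, which only the estimator knows. We determine the minimal mean squared error in the limit of long blocks. The result holds for a regular class of sources, which contains all memoryless sources of finite, nonzero power. It requires a network with a tight cut-set bound, such as any wired network with one sink or the Gaussian multiple access channel. An optimal scheme quantizes each observation with white Gaussian noise, bins the result, and leaves all estimation to the sink. In this setting the Berger–Tung bound is therefore exact and source–channel separation is optimal. Structured codes, interaction, in-network processing and analog transmission give no gain.

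## I. Introduction

In remote source coding, an optimal encoder uses the relation between its observation and the source to decide what to describe. General-purpose encoders cannot do this. The compress-and-estimate (CE) approach models them by letting each encoder compress its raw observation, while the decoder performs the estimation.

Song, Rini, Kipnis and Goldsmith [1] computed the loss of one such scheme for a vector Gaussian source. This does not tell us how much loss is forced by the encoder's ignorance. That question needs a converse over all uninformed codes. It is most difficult when there are several encoders, because the fundamental limit is then unknown in general even for informed codes.

We answer it for encoders that do not know the basis in which they see their data. This is the situation, for example, when each sensor has its own i.i.d. Gaussian sensing matrix and only the decoder knows the matrices.

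### Previous Work

Multiterminal CE coding was introduced in [2]. The risk of estimating from the output of a good rate-distortion code was studied in [3], and from a random spherical code in [4]. These results concern prescribed kinds of codes. A dual problem, in which a single decoder does not know the distortion measure, is treated in [5].

The standard inner bound for distributed coding is due to Berger and Tung [6]. It is tight for the scalar Gaussian CEO problem [7], for two scalar Gaussian sources [8], for two encoders under logarithmic loss [9], and asymptotically at high resolution [10]. However, lattice codes can beat Gaussian test channels when a difference of sources is wanted [11]. Analog transmission can also beat separation by an unbounded factor [12]. For lossless transmission, unknown channel phases can restore separation [13].

Our converse has the form of the achievable rates for oblivious relays [14] and for noisy network coding [15]. Its proof borrows the following ideas:

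- adaptive interpolation and perturbation by a weak Gaussian observation [16];
- the Hamilton–Jacobi view of interpolation [17];
- the asymptotic normality of a new measurement under the posterior [18];
- matched cavity variances, as in expectation-consistent inference [19] and the additivity formula proposed in [20].

Free energies involving Haar matrices have been computed for linear estimation at high temperature [21] and for Ising spin glasses [22]. In our problem the channel is an arbitrary code, so it has no product structure and its free energy need not concentrate.

### Contributions

For regular sources and networks with a cut function, both defined in Sec. II, Theorem 1 gives the exact minimal distortion of rotation-oblivious coding with any fixed number of sensors. For memoryless sources the formula is single-letter and involves one real parameter per sensor.

The achievability part is classical. The contribution is the converse, Theorem 2, which applies to arbitrary joint processing of the observations.

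### Paper Organization

Sec. II gives the model, Sec. III the results and examples, and Sec. IV the conclusion. Proofs are outlined in the body and given in full in the appendices.

### Notation

Logarithms are natural and $[K]=\{1,\dots,K\}$. Inequalities between vectors, including strict ones, hold in every coordinate. The vector $t_{\mathcal A}$ is $t$ with the coordinates outside $\mathcal A$ set to zero, and $\mathbf 1$ is the all-ones vector. We write $\imath$ for information density and $\pi[\cdot]$ for an average under $\pi$.

If $B$ has density $p$ and $q$ is any density, Markov's inequality gives
$$\mathbb P\{\log (q(B)/p(B))>a\}\le e^{-a}.\tag{1}$$
In particular, this tail bound holds for $\imath(A;B)-\imath(A;B,B')$.

## II. System Model

For each $L$, a target vector $X$ is jointly distributed with signals $S=(S_1,\dots,S_K)$, where $S_l\in\mathbb R^L$. Sensor $l$ observes
$$Y_l=U_l(S_l+\sigma_lZ_l).\tag{2}$$
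Here $\sigma_l>0$, the $Z_l$ are independent standard Gaussian noise vectors, and $U_l$ is an $L\times L$ orthogonal matrix. The number $K$ is fixed and $L\to\infty$.

### Sources

For $t\in[0,\infty)^K$ and $\epsilon\ge0$, let $S^t=(\sqrt{t_l}S_l+N_l)_l$ and $X^\epsilon=\sqrt\epsilon X+N_0$, with independent standard Gaussian noises. We call the source *regular* if it satisfies the following conditions.

- **(S1)** $\|S_l\|^2/L\to p_l>0$ in probability, and $(\|S\|^2+\|X\|^2)/L$ is uniformly integrable.
- **(S2)** For all $t$ and $\epsilon$, $\imath(X,S;S^t,X^\epsilon)/L$ converges in mean to a constant $I(t,\epsilon)$.
- **(S3)** For a dense set of $t$, $\mathsf{mmse}(X|S^t)/L$ converges to
$$D(t):=\sup_{\epsilon>0}\frac2\epsilon\big(I(t,\epsilon)-I(t,0)\big).\tag{3}$$

By the I-MMSE relation [23], $I$ is Lipschitz, nondecreasing, and concave in $\epsilon$. The quotient in (3) is nonincreasing in $\epsilon$ and in $t$. Hence $D$ is nonincreasing and lower semicontinuous. We write $I(t)=I(t,0)$.

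### Networks

A code of blocklength $n$ specifies what every sensor and relay does during $n$ uses of the network. It induces a channel $p(w|y_1,\dots,y_K)$ to the variable $W$ received at the sink.

Let $C$ be submodular on the subsets of $[K]$, with $C(\emptyset)=0$ and $0<C(\mathcal A)<\infty$ otherwise. The network has *cut function* $C$ if the following hold.

- **(N1)** For every sequence of codes and of mutually independent inputs $Y_1,\dots,Y_K$, and every $\mathcal A$,
$$\imath(Y_{\mathcal A};W|Y_{\mathcal A^c})\le nC(\mathcal A)+o_P(n).$$
- **(N2)** Independent uniform messages of rates $R_l$ can be delivered reliably whenever $\sum_{\mathcal A}R_l<C(\mathcal A)$ for all $\mathcal A\ne\emptyset$.

**Proposition 1.**

(a) A memoryless source, with letters in $\mathbb R^d$ at each sensor, is regular if it has finite second moments and nonzero signal powers.

(b) A wired network of directed noiseless links, with any fixed schedule of rounds, has a cut function if every sensor is connected to the sink. The value $C(\mathcal A)$ is the minimum cut between $\mathcal A$ and the sink.

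(c) The Gaussian multiple access channel with unit noise and per-codeword powers $P_l>0$ has cut function $\frac12\log(1+\sum_{\mathcal A}P_l)$.

Separate encoders of rates $R_l$ are the case $C(\mathcal A)=\sum_{\mathcal A}R_l$.

### Rotation-Oblivious Coding

A code may depend on the law of $(X,S)$ and on common randomness, but not on $U=(U_1,\dots,U_K)$. The estimate $\widehat X$ may depend on $W$, $U$ and the common randomness.

A distortion $D$ is *achievable* if, for every $\delta>0$, there are codes of blocklength $\lceil(1+\delta)L\rceil$ with
$$\limsup_{L\to\infty}\ \sup_U\ \frac1L\mathbb E\|X-\widehat X\|^2\le D+\delta .$$
Let $D^*$ be the smallest achievable distortion.

**Remark.** Each rotation acts on a whole block, so it cannot be learned from repeated samples. The sink does not feed back information that depends on $U$.

## III. Main Result

### A. The Minimal Distortion

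For $0\le t_l<\sigma_l^{-2}$, define
$$r_l(t_l)=-\tfrac12\log(1-\sigma_l^2t_l),\qquad R_{\mathcal A}(t)=I(t)-I(t_{\mathcal A^c})+\sum_{l\in\mathcal A}r_l(t_l).$$
Let $\widehat Y_l$ be $Y_l$ plus white Gaussian noise of variance $1/t_l-\sigma_l^2$. Then $R_{\mathcal A}(t)$ is the limit of the Berger–Tung rate $I(Y_{\mathcal A};\widehat Y_{\mathcal A}|\widehat Y_{\mathcal A^c})/L$.

**Theorem 1.** For a regular source observed as in (2) and a network with cut function $C$,
$$D^*=\min\big\{D(t):\ R_{\mathcal A}(t)\le C(\mathcal A)\ \text{ for all }\mathcal A\subseteq[K]\big\}.\tag{4}$$
It is achieved by white Gaussian test channels, random binning and reliable delivery of the bin indices.

*Proof outline.* Achievability is Berger–Tung coding. For the converse, we make the rotations random and apply Theorem 2 to a weak observation $V=X^\epsilon$ of the target. See Appendix C.

#### Discussion

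The optimal scheme is of CE type, since no sensor estimates anything. It differs from the scheme of [1] in that it uses the same quantization noise in all directions and then bins. The source law enters the encoders only through three numbers per sensor: a power, a noise level and a bin rate.

The converse allows the sensors to converse, to use matched lattices, and to combine their data on the way to the sink. None of this lowers (4).

### B. The Cut-Set Converse

**Theorem 2.** Let $S$ satisfy (S1), and let $V$ be jointly distributed with $S$. Let the $U_l$ be independent Haar matrices, with $(V,S)$, $U$ and $Z$ independent. Let $W$ be generated from $Y$ by channels that satisfy (N1) with $n=L$.

Suppose that $\imath(S;S^t)/L\to I(t)$ and $\imath(S;S^t|V)/L\to I_V(t)$ in probability for every $t$, with deterministic limits. Then
$$\imath(V;W|U)\le L\Psi+o_P(L),$$
where
$$\Psi=\max_t\min_{\mathcal A\subseteq[K]}\Big\{C(\mathcal A)+I(t_{\mathcal A^c})-I_V(t)-\sum_{l\in\mathcal A}r_l(t_l)\Big\}.\tag{5}$$

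*Proof outline.* The rotation $U_l$ ties $S_l$ to $Y_l$ through $L$ scalar links. We cut these links one at a time, and replace each by separate Gaussian observations of its two ends.

We choose the strengths of these observations along a path on which certain posterior variances are conserved. Along this same path, every less informed system satisfies a one-sided comparison.

Removing $V$ and the sensors in $\mathcal A$ gives one such system for each $\mathcal A$. Thus a single vector $t$ serves all cuts. See Appendix B.

### C. Gaussian Examples

Suppose that, in each letter, sensor $l$ has the signal $\mathbf A_lX\in\mathbb R^d$, where $X$ is standard Gaussian. This is the model of [1] with several encoders. Then
$$I(t)=\frac1{2d}\log\det\Big(\mathbf I+\sum_lt_l\mathbf A_l^T\mathbf A_l\Big),\qquad D(t)=\frac1d\operatorname{Tr}\Big(\mathbf I+\sum_lt_l\mathbf A_l^T\mathbf A_l\Big)^{-1}.$$

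**Many sensors.** Let $d=1$, $\mathbf A_l=1$ and $\sigma_l=\sigma$. Let the sensors share a Gaussian multiple access channel, with power $P$ each. The constraint for $\mathcal A=[K]$ implies $\sigma^2\sum_lt_l\le\log(1+KP)$. Therefore
$$D^*\ge\frac1{1+\sigma^{-2}\log(1+KP)}.$$
Sensors that know their rotations attain distortion $O(1/K)$ by analog transmission [12]. Without this knowledge, no code makes the distortion decay faster than $1/\log K$.

**One sensor.** The example in [1] has $d=2$, $\sigma^2=1$, and $\mathbf A\mathbf A^T$ with eigenvalues $20$ and $0.5$. Its CE gap is largest at $1.90$ bits per letter. At that rate the informed optimum is $0.508$ and the scheme of [1] gives $0.558$. Theorem 1 gives $t=0.274$ and $D^*=0.517$. So about one fifth of that gap is forced by ignorance of the basis.

## IV. Conclusion

For regular sources and networks with a cut function, the distortion of rotation-oblivious coding is given by the Berger–Tung formula with white Gaussian test channels. Any gain over this formula requires some knowledge of the coordinate systems.

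The proof needs positive observation noise and a separate rotation at each sensor. It does not cover a rotation shared by all sensors, under which the Gaussian schemes of [11] and [12] remain available.

## References

[1] R. Song, S. Rini, A. Kipnis and A. J. Goldsmith, "Compress-and-estimate source coding for a vector Gaussian source," arXiv:1707.00420, 2017.

[2] A. Kipnis, S. Rini and A. J. Goldsmith, "Multiterminal compress-and-estimate source coding," *Proc. ISIT*, 2016.

[3] A. Kipnis, S. Rini and A. J. Goldsmith, "The rate-distortion risk in estimation from compressed data," *IEEE Trans. Inf. Theory*, 2021.

[4] A. Kipnis and G. Reeves, "Gaussian approximation of quantization error for estimation from compressed data," *IEEE Trans. Inf. Theory*, 2021.

[5] A. Harbuzova, O. Ordentlich and Y. Polyanskiy, "Price of metric universality in vector quantization is at most 0.11 bit," arXiv:2602.05790, 2026.

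[6] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978; S.-Y. Tung, Ph.D. thesis, Cornell University, 1978.

[7] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, 2005.

[8] A. B. Wagner, S. Tavildar and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," *IEEE Trans. Inf. Theory*, 2008.

[9] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, 2014.

[10] R. Zamir and T. Berger, "Multiterminal source coding with high resolution," *IEEE Trans. Inf. Theory*, 1999.

[11] D. Krithivasan and S. S. Pradhan, "Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function," *IEEE Trans. Inf. Theory*, 2009.

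[12] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, 2008.

[13] H. E. Saffar, E. H. M. Alian and P. Mitran, "Separation theorems for phase-incoherent multiple-user channels," preprint, 2011.

[14] A. Sanderovich, S. Shamai, Y. Steinberg and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, 2008.

[15] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, 2011.

[16] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, 2019.

[17] J.-C. Mourrat, "Hamilton–Jacobi equations for mean-field disordered systems," *Ann. H. Lebesgue*, 2021.

[18] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524, 2016.

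[19] M. Opper and O. Winther, "Expectation consistent approximate inference," *J. Mach. Learn. Res.*, 2005.

[20] G. Reeves, "Additivity of information in multilayer networks via additive Gaussian noise transforms," *Proc. Allerton*, 2017.

[21] Y. Li, Z. Fan, S. Sen and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," *IEEE Trans. Inf. Theory*, 2024.

[22] OpenAI, "All-temperature pressure for orthogonally invariant Ising spin glasses," preprint, 2026.

[23] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[24] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[25] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

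[26] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Math. Programming*, 1974.

[27] A. Frank, "An algorithm for submodular functions on graphs," *Ann. Discrete Math.*, 1982.

[28] E. C. Song, P. Cuff and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, 2016.

## Appendix A: Proof of Proposition 1

(a) Conditions (S1) and (S2) follow from the law of large numbers in mean. Condition (S3) is the I-MMSE relation for one letter.

(b) Fix $Y_{\mathcal A^c}$ and a minimum cut. By induction on the rounds, $W$ is determined by the messages that cross the cut toward the sink. It therefore takes at most $e^{nC(\mathcal A)}$ values, and (1) gives (N1). Submodularity and (N2) follow from the max-flow min-cut theorem for several sources [26].

(c) Submodularity and (N2) are the usual properties of the capacity region.

For (N1), let $x_l\in\mathbb R^n$ be the independent channel inputs. Let $H$ be the span of all eigenvectors of the matrices $\mathbb E x_lx_l^T$ whose eigenvalues exceed $\sqrt n$. Then $\dim H=O(\sqrt n)$. After projection on $H^\perp$, the inner product of two distinct inputs has second moment $O(n^{3/2})$.

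Hence the projection of $W-\sum_{\mathcal A^c}x_l$ on $H^\perp$ has squared norm at most $n(1+\sum_{\mathcal A}P_l)+o_P(n)$. Apply (1), taking for $q$ the centered Gaussian density with variance $n$ on $H$ and $1+\sum_{\mathcal A}P_l$ on $H^\perp$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Normalization

Scale so that $p_l=1$, and put $T_l=\sigma_l^{-2}$ and $T=\max_lT_l$.

Let $J_l=\lfloor\|S_l\|\rfloor$. With probability tending to one, $J$ lies in a fixed set of size $O(L^{K/2})$. Conditioning on $J$ therefore changes the information densities in the theorem by $O_P(\log L)$.

We condition on $J$ and replace $S_l$ by $\sqrt LS_l/J_l$. This multiplies the signal-to-noise ratios by $1+o_P(1)$. By the identity (9) below, the two source densities change by $o_P(L)$. That identity also shows that $I$ and $I_V$ are Lipschitz.

After rescaling $Y_l$, we have
$$\big|\|S_l\|-\sqrt L\big|\le2,\qquad Y_l=U_l(\rho_lS_l+\bar\rho_lZ_l),\qquad \bar\rho_l^2=1-\rho_l^2,\qquad \rho_l^2/\bar\rho_l^2\to T_l .$$
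Lemmas 1–3 are uniform in the law of $(V,S)$, in the channel, and in $\rho_l$ near its limit. We therefore suppress $J$.

### B.2 The interpolating systems

For each $l$, draw an independent, uniformly random orthonormal basis $(e_{l,i})_i$, and set $f_{l,i}=U_le_{l,i}$. The two bases are independent, and
$$\langle f_{l,i},Y_l\rangle=\rho_l\langle e_{l,i},S_l\rangle+\bar\rho_l\langle e_{l,i},Z_l\rangle .$$
We call each such relation a *link*, and number the $KL$ links cyclically in $l$.

For $0\le k\le KL$, put $s=1-k/(KL)$. Let $k_l$ be the number of links of sensor $l$ among the first $k$. Let $\Pi_l$ and $\Pi_l'$ project on the orthogonal complements of the first $k_l$ vectors of the two bases. Their rank is $j_l=L-k_l=sL+O(1)$.

We use the following objects, with all new randomness independent:

- $\gamma$ is the standard Gaussian measure on $\mathbb R^{KL}$.
- $\kappa_l$ is the density of a standard normal pair with correlation $\rho_l$, relative to an independent pair.
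- $\beta_l$ and $\beta_l'$ are standard Brownian motions in $\mathbb R^L$.
- $\theta$ is uniform on $[0,L^{-1/2}]$.

For $\tau=(u_l,v_l)_l\in[0,T+1]^{2K}$, write $\tilde u_l=u_l+\theta$ and $\tilde v_l=v_l+\theta$.

We consider several *systems*. In the full system $*$, all sensors are active and $\nu$ is the law of $S$ given $V$. In system $\mathcal A$, only the sensors in $\mathcal A^c$ are active and $\nu$ is the law of $S$. Each system has the measure
$$\nu(d\xi)\,\gamma(d\zeta)\,p(W|\zeta)\prod_{l\text{ active}}e^{H_l}\prod_{i\le k_l}\kappa_l\big(\langle e_{l,i},\xi_l\rangle,\langle f_{l,i},\zeta_l\rangle\big),\tag{6}$$
where
$$H_l=\langle\beta_l(\tilde u_l),\Pi_l(\xi_l-S_l)\rangle-\tfrac{\tilde u_l}2\|\Pi_l(\xi_l-S_l)\|^2+\langle\beta'_l(\tilde v_l),\Pi'_l(\zeta_l-Y_l)\rangle-\tfrac{\tilde v_l}2\|\Pi'_l(\zeta_l-Y_l)\|^2 .$$
Let $e^{-F_k(\tau)}$ be its mass, $\pi_k$ its normalization, and $(\bar S,\bar Y)$ the mean of $\pi_k$.

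A link is *retained* if it is among the first $k$ and its sensor is active. Let $\mathcal F_k$ be generated by $V,S,Y,W,\theta$, the Brownian motions, and the basis vectors of the retained links.

Define the law $\mathbb Q_k$ as follows. In every link that is not retained, replace $\langle f_{l,i},Y_l\rangle$ by a fresh standard normal variable. Then generate $W$ from the resulting $Y$.

Under $\mathbb Q_k$, the measure $\pi_k$ is the posterior of $(S,Y)$ given the following *data*:

- $W$, $\theta$, the retained basis vectors, and also $V$ in the full system;
- for active $l$, the processes $\Pi_l(rS_l+\beta_l(r))$, $r\le\tilde u_l$, and $\Pi'_l(rY_l+\beta'_l(r))$, $r\le\tilde v_l$.

**Lemma 1.** There is $\alpha>1$ such that the likelihood ratio $d\mathbb P/d\mathbb Q_k$ on $\mathcal F_k$ has a uniformly bounded $\alpha$-th moment under $\mathbb Q_k$.

*Proof.* Take $k_l=0$ for inactive sensors. Condition on $V$, $S$ and the retained links. Under both laws the vectors $\Pi_l'Y_l$ are independent and spherically symmetric, so only the laws of their norms differ.

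The norm is distributed as $\|\rho_la+\bar\rho_lz\|$, with $z$ standard normal in $\mathbb R^{j_l}$. Under $\mathbb P$ we have $\|a\|=\|\Pi_lS_l\|$. Under $\mathbb Q_k$, $\|a\|$ is an independent $\chi_{j_l}$ variable. Take the two vectors $a$ parallel.

By data processing and joint convexity of $\int p^\alpha q^{1-\alpha}$, the moment is at most
$$\mathbb E\exp\Big\{\frac{\alpha(\alpha-1)}2\sum_l\frac{\rho_l^2}{\bar\rho_l^2}\big(\|\Pi_lS_l\|-\chi_{j_l}\big)^2\Big\}.$$
Both $\|\Pi_lS_l\|-\sqrt{j_l}$ and $\chi_{j_l}-\sqrt{j_l}$ are uniformly sub-Gaussian, by concentration on the sphere and in Gauss space. So the expectation is bounded for $\alpha$ close to one. ∎

By Hölder's inequality, two properties of $\mathcal F_k$-measurable variables pass from $\mathbb Q_k$ to $\mathbb P$: convergence in probability, and boundedness of all moments.

For an active sensor, define
$$x_l=\min\Big\{\frac{\|\Pi_l(S_l-\bar S_l)\|^2}{j_l},\frac1{1+u_l}\Big\},\qquad w_l=\frac{x_l}{1-u_lx_l}\in[0,1].$$
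Define $y_l$ and $w'_l$ in the same way from $\Pi'_l(Y_l-\bar Y_l)$ and $v_l$. The *state* is $\omega_k(\tau)=(w_l,w'_l)_l$.

**Lemma 2.** For $s$ bounded away from zero, the following hold up to errors that vanish in probability, uniformly in $k$ and $\tau$. The corresponding statements hold on the $Y$ side.

(i) The minimum defining $x_l$ is attained by its first term. Drop $l$, write $\beta=\beta(\tilde u)$, and use the inner product $\langle\Pi\,\cdot,\Pi\,\cdot\rangle/j$. Then
$$\|S\|^2=1,\quad\|\beta\|^2=u,\quad\langle S,\beta\rangle=0,\quad\|\bar S\|^2=\langle S,\bar S\rangle=1-x,\quad\langle\bar S,\beta\rangle=ux.\tag{7}$$
For independent samples $\xi^1,\xi^2$ from $\pi_k$, the vectors $\xi^a-\bar S$ have squared norm $x$. They are orthogonal to each other and to $S,\bar S,\beta$.

(ii) If $\tau\le\tau'$, then $\omega_k(\tau')\le\omega_k(\tau)$. Also $\omega_k^*(\tau)\le\omega_k^{\mathcal A}(\tau)$ on the active coordinates of system $\mathcal A$.

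(iii) Let $\tau'$ be obtained from $\tau$ by raising one active coordinate $u_l$ to $u'$. Then $(F_k(\tau')-F_k(\tau))/L$ lies between the values of $\frac s2\log\frac{1+u'w}{1+u_lw}$ at $w=w_l(\tau')$ and $w=w_l(\tau)$.

*Proof.* Under $\mathbb Q_k$, let $\Sigma$ be the posterior covariance of $(\Pi_lS_l,\Pi_l'Y_l)_{l\text{ active}}$. The derivative of $\mathbb E\operatorname{Tr}\Sigma$ in $\theta$ is $-\mathbb E\|\Sigma\|_F^2$ [24]. Averaging over $\theta$ gives $\mathbb E\|\Sigma\|_F^2=O(L^{3/2})$.

Hence every vector $g$ that is a function of the data satisfies
$$\langle\Pi(S-\bar S),g\rangle=o_P(\sqrt L)\,\|g\|.\tag{8}$$
The same holds with a posterior sample in place of $S$. Also, the inner product of two independent centered and projected samples has second moment at most $\mathbb E\|\Sigma\|_F^2$. Under $\mathbb Q_k$, the vector $S$ is itself a posterior sample. These estimates pass to $\mathbb P$ by Lemma 1.

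Expanding a square and using (8) shows that no estimator of norm $O_P(\sqrt L)$ based on the data has projected squared error below $\|\Pi(S-\bar S)\|^2-o_P(L)$. Comparison with $\Pi(\tilde uS+\beta)/(1+\tilde u)$ gives the first claim in (i).

The first three identities in (7) are laws of large numbers. The others follow from (8) with $g=\Pi\bar S$ and $g=\Pi(\tilde uS+\beta)$. The same two choices, together with the bound on centered samples, give the rest of (i).

For (ii), compare with the posterior mean of the less informed system. This suffices when $u_l$ is unchanged.

Suppose that $u_l$ increases by $\eta$. Let $B=\eta S+\beta(\tilde u+\eta)-\beta(\tilde u)$, and let $\hat x=(1-\|\Pi\bar S\|^2/j)^+$, so that $\hat x=x+o_P(1)$. The projection of
$$\bar S+\hat x(B-\eta\bar S)/(1+\eta\hat x)$$
is an estimator with normalized error $x/(1+\eta x)+o_P(1)$. Thus $w$ does not increase. This is a pathwise form of the single-crossing property [25].

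For (iii), Itô's formula gives
$$F_k(\tau')-F_k(\tau)=\frac12\int\|\Pi(S-\bar S(r))\|^2dr+\int\langle\Pi(S-\bar S(r)),d\beta(r)\rangle,\tag{9}$$
where $r$ runs from $\tilde u_l$ to $u'+\theta$. The last term is $O_P(\sqrt L)$. The first integrand, divided by $L$, has bounded moments. We may therefore integrate the bounds from (i) and (ii). ∎

For one sensor, put $q=1-w$ and $q'=1-w'$, and define
$$h(u,v;w,w')=\frac12\log\frac{(1+uw)(1+vw')}{1-\rho^2qq'} .$$

**Lemma 3.** Suppose that link $k+1$ belongs to an active sensor $l$, and let $\Delta=F_k(\tau)-F_{k+1}(\tau)$. Then $\mathbb E\Delta^2=O(1)$. For $s$ bounded away from zero, uniformly,
$$\mathbb E\big|\mathbb E[\Delta|\mathcal F_k]-h(u_l,v_l;w_l,w'_l)\big|\to0 .$$

*Proof.* Drop $l$ and let $e,f$ be the new basis vectors. Put
$$a^*=\langle e,S\rangle,\quad b^*=\langle f,Y\rangle,\quad n_1=\langle e,\beta(\tilde u)\rangle,\quad n_2=\langle f,\beta'(\tilde v)\rangle,\quad a=\langle e,\xi\rangle,\quad b=\langle f,\zeta\rangle .$$
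Passing from $k$ to $k+1$ multiplies (6) by $\Gamma=\kappa(a,b)/\Lambda$, where
$$\log\Lambda=n_1(a-a^*)-\tfrac{\tilde u}2(a-a^*)^2+n_2(b-b^*)-\tfrac{\tilde v}2(b-b^*)^2 .$$
Thus $\Delta=\log\pi_k[\Gamma]=-\log\pi_{k+1}[1/\Gamma]$.

*Moments.* Jensen's inequality gives $\pi_k[\log\Gamma]\le\Delta\le\pi_{k+1}[\log\Gamma]$, and $\log\Gamma$ is quadratic. The variables $a^*,b^*,n_1,n_2$ have bounded moments.

Under $\mathbb Q_{k+1}$, the quantity $\pi_{k+1}[a^2+b^2]$ is a conditional mean of $a^{*2}+b^{*2}$, so it has bounded moments.

Given $\mathcal F_k$, each of $e$ and $f$ is uniform on its unit sphere. The moments of $\pi_k[a^2+b^2]$ are therefore controlled by the $\pi_k$-moments of $(\|\Pi\xi\|^2+\|\Pi'\zeta\|^2)/j$. Under $\mathbb Q_k$ these are conditional moments of $(\|\Pi S\|^2+\|\Pi'Y\|^2)/j$, which has bounded moments. Lemma 1 now gives $\mathbb E\Delta^2=O(1)$.

*Limit law.* Given $\mathcal F_k$ and $Z$, the vector $e$ is uniform. Given also $e$, the vector $f$ is uniform subject to $\langle f,Y\rangle=\rho a^*+\bar\rho\langle e,Z\rangle$.

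Given $\mathcal F_k$, the law of $\Pi Z$ is invariant under rotations of the range of $\Pi$ that fix $\Pi S$. Moreover, $\|\Pi Z\|^2/j\to1$ and $\langle\Pi Z,S\rangle/j\to0$. Hence $\Pi Z$ is asymptotically orthogonal to all the vectors in Lemma 2(i).

By tightness, it suffices to argue along sequences of values of $\mathcal F_k$ for which these errors vanish in conditional probability, the conditional moments above stay bounded, and $(u,v,x,y)$ converges.

Projections on a uniform direction are asymptotically jointly normal, with covariance equal to the normalized Gram matrix. So $(a^*,b^*)$ tends to a standard normal pair with correlation $\rho$. The $e$-projections, $a^*$, $b^*$ and the $f$-projections form a Markov chain in the limit.

Applying this to two samples from $\pi_k$ shows that the $\pi_k$-law of $(a,b)$ tends to
$$\mathsf N=\mathcal N(\mu,x)\otimes\mathcal N(\mu',y),$$
where $\mu$ and $\mu'$ are the limits of $\langle e,\bar S\rangle$ and $\langle f,\bar Y\rangle$.

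Let $\chi$ be a continuous, compactly supported cutoff with values in $[0,1]$, equal to one on $\{a^2+b^2\le R\}$. Then $\pi_k[\Gamma\chi]=\pi_k[\Gamma]\,\pi_{k+1}[\chi]$, and $1-\pi_{k+1}[\chi]\le\pi_{k+1}[a^2+b^2]/R$. Letting $R\to\infty$ shows that $\Delta$ converges in law to $\log\mathsf N[\Gamma]$. The second moment bound gives convergence of the means.

*Evaluation.* Normalizing $\mathsf N/\Lambda$ gives $\mathsf N_0=\mathcal N(c,w)\otimes\mathcal N(c',w')$, where
$$c=\frac{\mu-x(n_1+ua^*)}{1-ux}$$
and $c'$ is defined likewise. So $\mathsf N[\Gamma]=\mathsf N_0[\kappa]/\mathsf N_0[\Lambda]$.

By (7), $\operatorname{Var}c=\operatorname{Cov}(c,a^*)=q$, and $(c,a^*)$ is independent of $n_1$. Hence $a^*$ has law $\mathcal N(c,w)$ given $c$. It follows that $-\mathbb E\log\mathsf N_0[\Lambda]$ is the sum of two Gaussian channel informations,
$$\tfrac12\log(1+uw)+\tfrac12\log(1+vw').$$

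Finally, $\mathsf N_0[\kappa]$ is the density of $(c,c')$ relative to the product of its marginals. This pair has correlation $\rho\sqrt{qq'}$. Therefore $\mathbb E\log\mathsf N_0[\kappa]=-\frac12\log(1-\rho^2qq')$. ∎

At $k=KL$, the quantity $F_k$ does not depend on $\tau$. We denote it by $F_{\rm end}$.

**Lemma 4.** Fix $\tau$, $\mathcal A$ and $\delta>0$. With probability tending to one,
$$\imath(V;W|U)\le F^{\mathcal A}_{\rm end}-F^*_{\rm end}+\delta L,\tag{10}$$
$$\frac{F_0^{\mathcal A}(\tau)-F_0^*(\tau)}L\le I(u_{\mathcal A^c})-I_V(u)+C(\mathcal A)+\frac12\sum_{l\in\mathcal A}\log(y_l+\delta)+\delta .\tag{11}$$
Here $y_l$ belongs to the full system at $k=0$.

*Proof.* We have $F^*_{\rm end}=-\log p(W|U,V)$. Also $e^{-F^{\mathcal A}_{\rm end}}$ is a probability density, depending only on $U$, evaluated at $W$. So (1) gives (10).

At $k=0$, the measure (6) is a product. Its $S$ factors contribute $I(u_{\mathcal A^c})-I_V(u)+o_P(1)$ to the left side of (11).

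For the $Y$ factors, work under $\mathbb Q_0$, where $Y$ has law $\gamma$. Let $B'_l=\tilde v_lY_l+\beta'_l(\tilde v_l)$, and condition on $\theta$. These factors contribute
$$\big[\imath(Y_{\mathcal A};W,B'_{\mathcal A^c})-\imath(Y_{\mathcal A};W,B')\big]/L .$$
By (1) and (N1), the first density is at most $LC(\mathcal A)+o_P(L)$.

For the second, assume $\mathcal A\ne\emptyset$ and fix $\eta>0$ and $d_l>0$. For any fixed centers, the set
$$\{\|Y_l\|^2\ge(1-\eta)L,\ \ \|Y_l-\bar Y_l\|^2\le d_lL\ \text{ for all }l\in\mathcal A\}$$
has Gaussian measure at most $\prod_{\mathcal A}(d_le^\eta)^{L/2}$. So the probability of lying in this set while
$$\imath(Y_{\mathcal A};W,B')\le-\frac L2\sum_{l\in\mathcal A}(\log d_l+2\eta)$$
is at most $e^{-\eta L/2}$. Take a union bound over the multiples $d_l\le2$ of $\eta$, choose $\eta$ small, and apply Lemma 1. ∎

### B.3 Passage to the limit

By Lemma 3 and Doob's inequality, for fixed $\tau$,
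$$\max_k\Big|F_k(\tau)-F_{\rm end}-\sum_{k'\ge k}h_{k'}\Big|=o_P(L).\tag{12}$$
Here $h_{k'}$ is the value of $h$ for link $k'+1$, or zero if its sensor is inactive. The links with $s<\eta$ contribute only $O(\eta L)$ in mean, so they do not affect (12).

Choose nested dyadic grids of values of $\tau$, with mesh tending to zero, and numbers $\delta_L\to0$. If both tend to zero slowly enough, the following hold on the whole grid, in every system, with probability tending to one:

- (10)–(12) hold with normalized error $\delta_L$.
- Lemma 2(ii),(iii) hold with error $\delta_L$ for $k=0$ and for all but $\delta_LL$ other indices. We call these indices *good*.

Fix any sequence of outcomes with these properties. It suffices to prove that $\limsup\imath(V;W|U)/L\le\Psi$ along it. The rest of the argument is deterministic.

Pass to a subsequence that attains the upper limit. By (12) and Lemma 2(iii), along a further subsequence $(F_k(\tau)-F_{\rm end})/L$ converges uniformly, in each system, to a Lipschitz function $\Phi(s,\tau)$. It satisfies $\Phi(0,\cdot)=0$.

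Let $\overline\omega(s,\tau)$ and $\underline\omega(s,\tau)$ be the coordinatewise upper and lower limits of the states, taken over all good indices and grid points that approach $(s,\tau)$ as $L\to\infty$. They are upper and lower semicontinuous, respectively.

For $s>0$ and $\tau<\tau'$, on the active coordinates,
$$\overline\omega(s,\tau')\le\underline\omega(s,\tau)\ \text{ in each system},\qquad \overline\omega^*(s,\tau')\le\underline\omega^{\mathcal A}(s,\tau).\tag{13}$$
To see this, fix a coordinate. Choose two dyadic points strictly between $\tau$ and $\tau'$ that differ only in that coordinate. Let $w$ be the value at which the strictly increasing expression in Lemma 2(iii) equals the increment of $\Phi$ between them. By Lemma 2(ii),(iii), this $w$ separates the two sides of the first inequality. The second follows because $\overline\omega^*\le\overline\omega^{\mathcal A}$.

Call a point *smooth* for a system if $\overline\omega=\underline\omega$ there, and write $\omega$ for the common value. We need three consequences.

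- **(a)** At a smooth point, $\Phi$ is differentiable. Its gradient is that of $s\sum_{l\text{ active}}h(\tau_l;\omega_l)$ with $\omega$ held fixed. This follows from (12) and Lemma 2(iii), since all nearby good states are close to $\omega$.
- **(b)** For fixed $s$, a strictly increasing family of points contains at most countably many that are not smooth. Indeed, by (13), their open intervals $(\underline\omega,\overline\omega)$ in any one coordinate are disjoint.
- **(c)** $\underline\omega^*(s,\cdot)$ is nonincreasing on $[0,T]^{2K}$, by (13) and lower semicontinuity.

### B.4 A path that conserves the state

Consider one sensor. Write $x=w/(1+uw)$ and $y=w'/(1+vw')$, and define
$$m(w')=\frac{\rho^2q'}{1-\rho^2q'}\in[0,T_l],\qquad g(u;w,w')=(m-u)\frac{1+uw}{1+mw},$$
where $m=m(w')$. The function $g$ is nonincreasing in $w$ and in $w'$.

Direct substitution gives $h=-\frac12\log G(x,y)$, where
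$$G=(1-ux)(1-vy)-\rho^2\big(1-(1+u)x\big)\big(1-(1+v)y\big)=(1-vy)(1-\rho^2q')\big(1+(m-u)x\big).\tag{14}$$
Hence
$$G_x/G=g(u;w,w')=:g_1,\qquad G_y/G=g(v;w',w)=:g_2 .$$

The function $G$ is affine in each of $x$ and $y$. For $u,v\le T_l$, its mixed derivative $uv-\rho^2(1+u)(1+v)$ is negative. Using $\log a\le a-1$, we obtain
$$-\log G(\tilde x,\tilde y)+\tilde xg_1+\tilde yg_2\ \ge\ -\log G(x,y)+xg_1+yg_2=:2\lambda(u,v;w,w')\tag{15}$$
for any other state with $(\tilde x-x)(\tilde y-y)\ge0$.

Let $\mathbf g(\tau;\omega)$ be the vector of the pairs $(g_1,g_2)$ of all sensors. Fix $s_0\in(0,1)$.

**Step 1: existence.** We seek a solution on $[s_0,1]$ of
$$s\,\dot\tau(s)=\mathbf g\big(\tau(s);\underline\omega^*(s,\tau(s))\big).\tag{16}$$
Let $M>0$ be a common Lipschitz constant of the functions $g$ in $u\in[0,T_l]$. Then $g+Mu$ is nondecreasing in $u$ and takes values in $[0,MT_l]$.

For $0<c<\min_lT_l$, map a path $\tau(\cdot)$ to the path
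$$s\mapsto\Big(\frac{s_0}s\Big)^Mc\,\mathbf 1+\int_{s_0}^s\Big(\frac rs\Big)^M\Big[\mathbf g\big(\tau(r);\underline\omega^*(r,\tau(r))\big)+M\tau(r)\Big]\frac{dr}r .$$
By (c), this is a monotone self-map of the complete lattice of $(MT/s_0)$-Lipschitz paths in $\prod_l[0,T_l]^2$.

By Tarski's theorem it has a least fixed point $\tau^c$, which is nondecreasing in $c$. This path solves (16). The formula shows that $\tau^c(s)$ is strictly increasing in $c$ and stays in the interior of the box.

By (b) and Fubini's theorem, we can choose $c$ so that $\tau=\tau^c$ is smooth for the full system at almost every $s$. Put $\omega(s)=\underline\omega^*(s,\tau(s))$.

**Step 2: comparison.** Let $\tilde\tau$ be any interior solution of $s\dot{\tilde\tau}=\mathbf g(\tilde\tau;\omega(s))$, with this same function $\omega(s)$. Suppose that $\tilde\tau\le\tau$ and the system is arbitrary, or that $\tilde\tau\ge\tau$ and the system is the full one. Then, for $s_1<s_2$,
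$$\Phi(s_2,\tilde\tau(s_2))-\Phi(s_1,\tilde\tau(s_1))\ge\sum_{l\text{ active}}\int_{s_1}^{s_2}\lambda(\tilde\tau_l(s);\omega_l(s))\,ds .\tag{17}$$
Equality holds for $\tilde\tau=\tau$ in the full system, by (a).

To prove (17), shift $\tilde\tau$ by $-\eta\mathbf 1$ in the first case and by $\eta\mathbf 1$ in the second. By (b), for almost every small $\eta>0$, the shifted path is smooth at almost every $s$.

By (13), its state is at least $\omega(s)$ in the first case and at most $\omega(s)$ in the second. By (a), the derivative of $\Phi$ along it is half the left side of (15), summed over the active sensors, plus $O(\eta)$. Apply (15), integrate, and let $\eta\to0$.

**Step 3: conservation.** Obtain $\tilde\tau$ from $\tau$ by changing the initial value of one coordinate $u$ by $\eta$. With $\omega(s)$ fixed, the coordinates evolve separately. So $\tilde\tau\ge\tau$ for $\eta>0$ and $\tilde\tau\le\tau$ for $\eta<0$.

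The derivative $\psi=\partial\tilde u/\partial\eta$ at $\eta=0$ is positive and Lipschitz, and it satisfies $s\dot\psi=(\partial_ug)\psi$.

Put $z=w/(1+mw)$. With the state held fixed,
$$2\,\partial_u\lambda=x-z,\qquad x\,\partial_ug=x-2z,\qquad x^2g=x-z .\tag{18}$$

In the full system, (17) holds for both signs of $\eta$, with equality at $\eta=0$. If $s_1$ and $s_2$ are smooth times, both sides are differentiable at $\eta=0$. Their derivatives must then agree, so
$$\big[s\,x\,\psi\big]_{s_1}^{s_2}=\int_{s_1}^{s_2}(x-z)\psi\,ds .$$
Thus $x$ agrees almost everywhere with a Lipschitz function. By the second identity in (18), $s\dot x=z-x$. By the third, $\dot x+x^2\dot u=0$.

This says that $w=x/(1-ux)$ is constant. The same argument applies to every coordinate. Hence $\omega(s)$ equals a constant $\omega$ almost everywhere.

**Step 4: the end point.** For constant $\omega$, we have $\lambda=\frac d{ds}[s\,h(\tau_l(s);\omega_l)]$. Also (16) gives
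$$|u_l(1)-m(w'_l)|\le T s_0^{1/(1+T)} .$$
Apply (17) to $\tilde\tau=\tau$ on $[s_0,1]$. Then let $s_0\to0$ along a subsequence on which $\tau(1)\to\tau^\circ$ and $\omega\to\omega^\circ$.

Since $\Phi(0,\cdot)=0$, we obtain, with $h_l=h(\tau_l^\circ;\omega_l^\circ)$,
$$\Phi^*(1,\tau^\circ)=\sum_lh_l,\qquad\Phi^{\mathcal A}(1,\tau^\circ)\ge\sum_{l\notin\mathcal A}h_l\quad\text{for every }\mathcal A .\tag{19}$$
Moreover $u_l^\circ=m(w_l'^{\circ})$. Lower semicontinuity gives $\underline\omega^*(1,\tau^\circ)\le\omega^\circ$.

### B.5 Conclusion of the proof

Take a dyadic $\tau>\tau^\circ$. By (13), the upper limit of the state of the full system at $k=0$ and $\tau$ is at most $\omega^\circ$. Hence
$$\limsup y_l\le y_l^\circ:=\frac{w_l'^\circ}{1+v_l^\circ w_l'^\circ}.$$
By the definition of $\Phi$,
$$\frac{F^{\mathcal A}_{\rm end}-F^*_{\rm end}}L=\frac{F_0^{\mathcal A}(\tau)-F_0^*(\tau)}L+\Phi^*(1,\tau)-\Phi^{\mathcal A}(1,\tau)+o(1).$$
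Insert (10) and (11), let $\tau\downarrow\tau^\circ$, and use (19). For every $\mathcal A$,
$$\limsup\frac{\imath(V;W|U)}L\le C(\mathcal A)+I(u^\circ_{\mathcal A^c})-I_V(u^\circ)+\sum_{l\in\mathcal A}\Big(h_l+\frac12\log y_l^\circ\Big).$$

Since $u^\circ_l=m(w_l'^\circ)$, formula (14) gives
$$h_l+\frac12\log y_l^\circ=\frac12\log\frac{w_l'^\circ}{1-\rho_l^2(1-w_l'^\circ)}=\frac12\log\Big(1-\frac{u_l^\circ}{T_l}\Big)=-r_l(u_l^\circ).$$
If some $u_l^\circ=T_l$, the bound for $\mathcal A=\{l\}$ is $-\infty$. Otherwise $t=u^\circ$ is admissible in (5). In both cases the upper limit is at most $\Psi$. ∎

## Appendix C: Proof of Theorem 1

### Converse

Let $D$ be achievable, and fix $\delta>0$. Draw the $U_l$ independently from Haar measure. Fix a value of the common randomness for which the distortion is at most its average.

Apply Theorem 2 with the cut function $(1+\delta)C$ and $V=X^\epsilon$. By (S2) and the chain rule, $I_V(t)=I(t,\epsilon)-I(0,\epsilon)$.

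By (1), $\imath(V;W|U)$ exceeds $\imath(V;X)$ by at most a variable with an exponential tail. Its positive part, divided by $L$, is therefore uniformly integrable by (S2). Hence $\limsup I(V;W|U)/L\le\Psi$.

Let $t$ attain the maximum in (5). The choice $t=0$ shows that $\Psi\ge0$. Since $I(t,\epsilon)\ge I(t)$, it follows that
$$R_{\mathcal A}(t)\le(1+\delta)C(\mathcal A)+I(0,\epsilon)\quad\text{for all }\mathcal A .\tag{20}$$
The term $\mathcal A=\emptyset$ gives $\Psi\le I(t)-I(t,\epsilon)+I(0,\epsilon)$.

By the I-MMSE relation,
$$\frac\epsilon2\,\mathbb E\|X-\widehat X\|^2\ge I(X;V|W,U)=I(X;V)-I(V;W|U).$$
Therefore, for every $\epsilon'\ge\epsilon$,
$$D+\delta\ge\frac2\epsilon\big(I(t,\epsilon)-I(t)\big)\ge\frac2{\epsilon'}\big(I(t,\epsilon')-I(t)\big).$$

Let $\epsilon,\delta\to0$ along a subsequence on which $t$ converges. By (20), the limit $t^*$ is feasible in (4). Taking the supremum over $\epsilon'$ gives $D\ge D(t^*)$.

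### Achievability

The feasible set in (4) is compact and $D(\cdot)$ is lower semicontinuous, so the minimum is attained. Let $t$ be a minimizer and fix $\delta>0$.

The observations $S^t_l$ are conditionally independent given $S$, so $\mathcal A\mapsto R_{\mathcal A}(t)$ is supermodular. Frank's theorem [27] states that, if a supermodular function lies below a submodular one and both vanish on $\emptyset$, then an additive function lies between them.

Apply it to $R_{\mathcal A}(t)\le C(\mathcal A)$, and increase the resulting rates slightly. We obtain rates $R_l$, and a point $t'>t$ in the dense set of (S3), such that
$$R_{\mathcal A}(t')<\sum_{l\in\mathcal A}R_l<(1+\delta)C(\mathcal A)\qquad(\mathcal A\ne\emptyset).$$

Put $\Delta_l=1/t_l'-\sigma_l^2$. Let $q_l(\cdot|y)$ be the density of $\mathcal N(y,\Delta_l\mathbf I)$, and let $\mu_l$ be the density of $\mathcal N(0,(p_l+1/t_l')\mathbf I)$. If $\widehat Y_l$ is drawn from $q_l(\cdot|Y_l)$, then in probability
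$$\frac1L\log\frac{q_l(\widehat Y_l|Y_l)}{\mu_l(\widehat Y_l)}\to a_l:=\frac12\log\frac{p_l+1/t_l'}{\Delta_l},\qquad\frac1L\imath(Y_{\mathcal A};\widehat Y_{\mathcal A}|\widehat Y_{\mathcal A^c})\to R_{\mathcal A}(t').\tag{21}$$

*Encoding.* Fix a small $\eta>0$. Sensor $l$ has $e^{L(a_l+\eta)}$ independent codewords drawn from $\mu_l$, each placed at random in one of $e^{LR_l}$ bins. It selects a codeword $c$ with probability proportional to $q_l(c|Y_l)/\mu_l(c)$, and sends the bin index. This is the likelihood encoder of [28]. By (N2), the indices reach the sink with probability tending to one.

Consider the idealized law in which the selected indices are uniform, the selected codewords are the $\widehat Y_l$, and all other codewords are independent draws from $\mu_l$. Its density relative to the actual law is the product over $l$ of the codebook averages of $q_l(c|Y_l)/\mu_l(c)$.

Each average tends to one in mean. To see this, truncate its terms at $e^{L(a_l+\eta/2)}$, and use (21) and Chebyshev's inequality. The two laws are thus close in total variation, and we may work with the idealized one.

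*Decoding.* The sink knows $U$, so it knows the density $q$ of $\widehat Y$. It looks for a unique tuple $c$ in the received bins such that, for all $\mathcal A\ne\emptyset$,
$$\frac1L\log\frac{q(c_{\mathcal A}|c_{\mathcal A^c})}{\prod_{\mathcal A}\mu_l(c_l)}\ge\sum_{l\in\mathcal A}(a_l+\eta-R_l)+\eta .$$
For small $\eta$, the true tuple passes with probability tending to one, by (21). By Markov's inequality, the expected number of passing tuples that differ from it exactly on $\mathcal A$ is at most $e^{-\eta L}$. These bounds do not depend on $U$.

The sink therefore recovers $\widehat Y$ with probability tending to one. The vector $(\sqrt{t'_l}\,U_l^T\widehat Y_l)_l$ has the same joint law with $X$ as $S^{t'}$.

The sink applies the estimator $\mathbb E[X|S^{t'}]$ and projects the result on a ball of radius $b\sqrt L$. By the uniform integrability in (S1), the projection and the decoding errors add at most $\delta$ to the limiting distortion when $b$ is large. By (S3), the distortion is then at most $D(t')+\delta\le D(t)+\delta$. ∎
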